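# What does iterated smoothing estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterated smoothing algorithm IS2 fits a partially observed Markov process by letting the parameter follow a random walk and averaging its smoothed values over time. It was designed to maximize the likelihood. We identify the estimator that it computes, for a series of length N and exact smoothing. As the perturbations are cooled slowly to zero, IS2 converges to a weighted likelihood estimator. Its asymptotic efficiency is exactly 5/6, both for a fixed lag and for full smoothing, and no lag raises this above 0.882. For a random walk scale σ ≪ N^(−1/2) and a nonvanishing bias coefficient, the shortfall in log likelihood has exact order Nσ² + 1/(1 + Nσ) at every lag. The best scale therefore has order N^(−2/3). We then give a reweighted update that needs no smoothing and no cooling. It converges quadratically to a neighborhood of the maximum likelihood estimate, and for small σ its shortfall is of order 1/N up to logarithms.

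**Keywords** Iterated smoothing; Iterated filtering; Hidden Markov model; Asymptotic efficiency; Parameter estimation

## 1 Introduction

Many partially observed Markov process (POMP) models can be simulated although their transition densities cannot be evaluated. One way to fit such a model is to perturb its parameter randomly through time and see where the data pull it. The iterated filtering algorithm IF1 (Ionides et al. 2006, 2011) converts filter means of the perturbed parameter into a score estimate, and IF2 (Ionides et al. 2015) iterates a perturbed Bayes map. Doucet et al. (2013) obtained the score and the observed information from smoothed white noise perturbations. Nguyen and Ionides (2017) carried this idea over to random walks and proposed IS2. Its update is driven by the time average of the fixed-lag smoothed parameters. The same average, at lag zero, drives the accelerated algorithm of Nguyen (2018).

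Nguyen and Ionides noted that second-order behavior is unexpected from such a simple rule. They also found that the lag hardly affected their results. These observations prompt a basic question: which estimator does the time average define? Their Theorem 5 identifies the average with a multiple of the score when smoothing is complete and the increments of the walk are negligible beside its initial perturbation. The algorithm, however, uses a finite lag and increments as large as the initial perturbation.

Theory for long series does not settle the question either. Lindström et al. (2012) placed the IF1 score inside an efficient recursive estimator. Chen et al. (2024) proved consistency of filters with vanishing artificial parameter dynamics. Closest in method, Müller and Petalas (2010) showed that inference on a random walk parameter reduces to a Gaussian model in the scores when the steps have order 1/N. We need a quantitative reduction of this kind that holds uniformly, from arbitrarily small steps up to steps of size $o(N^{-1/2})$.

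We obtain three main results. First, cooled IS2 does not maximize the likelihood. At a fixed lag, it loses as much precision as discarding one sixth of the data, and full smoothing loses exactly the same amount. Second, we determine the error at every lag and every perturbation scale in the above range, and so find the best scale. Third, we show how to reweight the filter means to obtain a Newton step that is valid throughout the range. To our knowledge, the efficiency of IS2 has not been determined before, and no such uniform Newton property has been proved for an algorithm of this family.

Section 2 defines the problem, and Sect. 3 gives the Gaussian reduction. The main results and the new algorithm are in Sect. 4. Section 5 works through two examples, and Sect. 6 concludes. Proofs are collected in the appendix.

## 2 Notation and problem definition

Let $X_{0:N}$ be a Markov chain with initial density $\mu(x_0;\theta)$ and transition density $f(x_n|x_{n-1};\theta)$, both with respect to a probability measure on a Polish space. The observations $Y_{1:N}$ are conditionally independent given the chain, with densities $g(y_n|x_n;\theta)$. The model is defined for all $\theta\in\mathbb R^d$, and the data are generated at $\theta^*$.

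For a path $\vartheta=\vartheta_{0:n}$, let $\check\ell_n(\vartheta)$ be the log likelihood of $Y_{1:n}$ when the parameter $\vartheta_k$ is used at time $k$. Set $\ell_0=0$ and $\ell_k=\check\ell_k-\check\ell_{k-1}$. The ordinary log likelihood is $\ell(\theta)=\check\ell_N(\theta,\dots,\theta)$.

Given a current value $\theta$, IS2 perturbs the parameter as
$$\Theta_n=\theta+\sigma\sum_{k=0}^n Z_k,$$
where the $Z_k$ are independent $\mathcal N(0,\Psi)$ vectors and $\Psi$ is positive definite. Write $\bar\theta_{j|n}$ and $V_{j|n}$ for the mean and variance of $\Theta_j$ given $Y_{1:n}$ in the perturbed model. For a lag $0\le L\le N$, put $n'=\min(n+L,N)$. The update in lines 17–19 of Algorithm 1 of Nguyen and Ionides (2017) is
$$M_\sigma(\theta)=\theta+\Gamma(\theta)F(\theta),$$
where
$$F=\frac1N\sum_{n=1}^N(\bar\theta_{n|n'}-\theta),\qquad \Gamma=\Big\{1-\frac{\sum_{n=1}^NV_{n|n'}\Psi^{-1}}{N(N+1)\sigma^2}\Big\}^{-1}.\tag{1}$$
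Scalars in matrix expressions denote multiples of the identity. IS2 computes $\theta_m=M_{\sigma_m}(\theta_{m-1})$ along a cooling sequence $\sigma_m$.

We use the exact conditional moments, which are the quantities that the particle smoother approximates. We do not consider initial value parameters, for which IS2 has a separate rule.

## 3 Perturbed parameters and a long time series

Let $s_k$, $\ell_k''$ and $\ell_k'''$ be the first three derivatives of $\theta\mapsto\ell_k(\theta,\dots,\theta)$ at $\theta^*$. The following conditions are in force throughout.

**Assumption 1** There is an open ball $\mathcal U$ about $\theta^*$ on which $f$ is bounded above and away from zero, and $\mu$ and $g$ are positive. On $\mathcal U$, the functions $\log\mu$, $\log f$ and $\log g$ have continuous $\theta$-derivatives of orders one to four, bounded uniformly in all arguments.

**Assumption 2** The Fisher information $\mathcal I=-\lim_k E\ell_k''$ is positive definite.

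The limit exists by Lemma 1 in the appendix. The update (1) is equivariant under affine changes of parameter, so we choose coordinates in which
$$\theta^*=0,\qquad \Psi=1,\qquad \mathcal I=\operatorname{diag}(\omega_1^2,\dots,\omega_d^2),\quad\omega_i>0.$$

Fix a sequence $\bar\sigma_N>0$ with $N\bar\sigma_N^2\to0$. All perturbation scales satisfy $\sigma\le\bar\sigma_N$. The letter $r$ denotes a sufficiently small radius, and $C,c$ denote positive constants. These depend only on the model and $\Psi$. "With high probability" means with probability tending to one as $N\to\infty$.

With high probability, $\ell$ has a unique maximizer $\hat\theta$ on the ball $|\theta|\le r$. We measure the error of an estimate by its *shortfall*,
$$\Lambda(\theta)=\ell(\hat\theta)-\ell(\theta).$$

Let $Q$ be the precision matrix of $\Theta_{0:n}$. Set $G^n=(Q+\mathcal I)^{-1}$, where $\mathcal I$ acts at each time point. Its $d\times d$ blocks $G^n_{jk}$ are diagonal, and we put $G^n_{jk}=0$ for $k>n$. Define
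$$b_n=\min(n+1,\lceil1/\sigma\rceil),\qquad a_n=(\sigma b_n)^2,\qquad \varepsilon_n=(\log N/b_n)^{1/2}.$$
The number $b_n$ measures how many observations the parameter filter remembers.

**Theorem 1** *With high probability, the following hold simultaneously for all $0<\sigma\le\bar\sigma_N$, $|\theta|\le r$ and $0\le j\le n\le N$:*
$$\Big|\bar\theta_{j|n}-\theta-\sum_kG^n_{jk}(s_k-\mathcal I\theta)\Big|\le Ca_n(|\theta|^2+\varepsilon_n^2),\tag{2}$$
$$|V_{j|n}-G^n_{jj}|\le Ca_n\sigma^2b_n(|\theta|+\varepsilon_n),\tag{3}$$
$$\Big|\partial_\theta\bar\theta_{j|n}-1+\sum_kG^n_{jk}\mathcal I\Big|\le Ca_n(|\theta|+\varepsilon_n).\tag{4}$$

*Proof*—See the appendix.

The constant does not depend on $N$, and the factor $a_n$ keeps the bounds informative as $\sigma\to0$. No regularity is needed outside $\mathcal U$, although the walk is free to leave it.

## 4 The iterated smoothing estimator and a reweighted algorithm

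By (2), the time average gives observation $k$ the weight
$$w_k=\mathcal I\sum_{n=1}^NG^{n'}_{nk}.$$
Write $\bar w=N^{-1}\sum_{k=0}^Nw_k$.

**Theorem 2** *With high probability, the following hold for all $L$ and all $0<\sigma\le\bar\sigma_N$.*

*(i) The map $M_\sigma$ sends the ball $|\theta|\le r$ into itself. It has a unique fixed point $\tilde\theta_\sigma$ there, which attracts the whole ball, and*
$$\tilde\theta_\sigma=\frac1N\sum_{k=1}^N\bar w^{-1}w_k\,\mathcal I^{-1}s_k+O\{(\sigma+N^{-1})\log N\}.\tag{5}$$

*(ii) The limit $\tilde\theta_0=\lim_{\sigma\to0}\tilde\theta_\sigma$ exists. IS2, started in the ball, converges to $\tilde\theta_0$ whenever $\sigma_m\to0$ and $\sum_m\sigma_m^2=\infty$. Under geometric cooling, $\sigma_m=\sigma_1\gamma^{m-1}$, it converges to a point that tends to $\tilde\theta_0$ as $\gamma\uparrow1$.*

*Proof*—See the appendix.

Maximum likelihood weights the scores equally. To describe how IS2 departs from this, let $x\ge0$ and $0\le u\le1$, and define
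$$W(t)=\int_{(t-u)^+}^1\frac{\sinh\{x(t\wedge t')\}\,\cosh\{x(t'_u-t\vee t')\}}{x\cosh(xt'_u)}\,dt',\qquad t'_u=\min(t'+u,1).$$
At $x=0$ the integrand is $t\wedge t'$. Set
$$e(x,u)=\Big(\int_0^1W\Big)^2\Big/\int_0^1W^2.$$
In the next three results, $\sigma$ and $L$ are deterministic sequences indexed by $N$.

**Theorem 3** *Suppose $N\sigma\to\lambda\in[0,\infty)$ and $L/N\to u$, with $\sigma=0$ allowed. Put $e_i=e(\lambda\omega_i,u)$. Then every $e_i<1$, and*
$$\sqrt N\,\tilde\theta_\sigma\Rightarrow\mathcal N\big(0,\operatorname{diag}\{(e_i\omega_i^2)^{-1}\}\big),\qquad \Lambda(\tilde\theta_\sigma)\Rightarrow\frac12\sum_{i=1}^d(e_i^{-1}-1)\chi^2_{1,i},$$
*where the $\chi^2_{1,i}$ are independent chi-squared variables with one degree of freedom. Moreover, with $v=1-u$,*
$$e(0,u)=\frac{5(2-v^3)^2}{6(4-5v^3+2v^5)}.\tag{6}$$
*In particular, if $L=o(N)$ or $L=N$, the cooled estimator $\tilde\theta_0$ has efficiency $5/6$ and $\Lambda(\tilde\theta_0)\Rightarrow\chi^2_d/10$.*

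*Proof*—See the appendix.

The value 5/6 does not depend on the model or on $\Psi$. A short lag gives the weights $W(t)=t(1-t)$, and full smoothing gives $W(t)=t-t^2/2$. These are a parabolic arch and half of one, so their efficiencies agree. The function (6) is at least 5/6, and its maximum is about 0.881, near $u=0.17$. Thus no lag repairs the cooled algorithm, and changing one fixed lag to another has no first-order effect.

Larger perturbations flatten the weights but introduce a bias. For $q\in[0,\infty]$ and $t,t'\le q$, let
$$K_i(t,t')=\frac{e^{-\omega_i|t-t'|}+e^{-\omega_i(2q-t-t')}}{2\omega_i},$$
omitting the second exponential if $q=\infty$. Define
$$U_{ip}=\lim_k\sum_{j\le k}E\{(\ell_k'')_{ip}(s_j)_p\},\qquad T_{ip}=\lim_kE(\ell_k''')_{ipp},$$
and
$$\beta_i(q)=\sum_{p=1}^d\int_{-\infty}^qK_i(0,t)\Big\{\Big(U_{ip}+\frac{T_{ip}}2\Big)K_p(t,t)+\frac{T_{ip}\omega_p^2}2\int_{-\infty}^qK_p(t,t')^2dt'\Big\}dt.\tag{7}$$

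**Theorem 4** *Suppose $N\sigma\to\infty$ and $\sigma L\to q\in[0,\infty]$. Then*
$$\tilde\theta_\sigma-\hat\theta=\sigma\beta(q)+\frac{\Sigma_N^{1/2}\mathcal Z_N}{N\sqrt\sigma}+o_p\Big(\sigma+\frac1{N\sqrt\sigma}\Big),$$
*where $\mathcal Z_N\Rightarrow\mathcal N(0,1)$ in $\mathbb R^d$. The matrix $\Sigma_N$ is deterministic and diagonal, with diagonal entries in $[c,C]$ for large $N$.*

**Corollary 1** *Suppose $\beta(q)\ne0$ for all $q\in[0,\infty]$. For any sequences $L$ and $0\le\sigma\le\bar\sigma_N$, the ratio*
$$\frac{\Lambda(\tilde\theta_\sigma)}{N\sigma^2+(1+N\sigma)^{-1}}$$
*and its reciprocal are bounded in probability. Among scales $\sigma=o(N^{-1/2})$, the least possible order of the shortfall is therefore $N^{-1/3}$. It is attained exactly when $\sigma\asymp N^{-2/3}$.*

*Proof*—See the appendix.

The bias is analogous to that of averaged stochastic gradient descent with a constant step (Dieuleveut et al. 2020). The random term comes from observations within distance of order $1/\sigma$ of an end of the series, which receive too little weight.

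The unequal weighting can be removed. Give each filter mean a weight equal to the precision that the next perturbation destroys:
$$D_n=V_{n|n}^{-1}-(V_{n|n}+\sigma^2\Psi)^{-1}\quad(n<N),\qquad D_N=V_{N|N}^{-1}.\tag{8}$$

**Algorithm 1** Reweighted iterated filtering

*Input:* starting value $\theta_0$, matrix $\Psi$, scales $\sigma_m$ (which may be constant).

For $m=1,2,\dots$, with $\theta=\theta_{m-1}$ and $\sigma=\sigma_m$:

1. Filter the perturbed model to obtain $\bar\theta_{n|n}$ and $V_{n|n}$ for $n$ in $1:N$.
2. Set $\hat S=\sum_{n=1}^ND_n(\bar\theta_{n|n}-\theta)$.
3. Set $\hat I=\sum_{n=1}^ND_n-(2\sigma^2\Psi)^{-1}$.
4. Update $\theta_m=\theta+\hat I^{-1}\hat S$.

**Theorem 5** *Let $\eta=\sigma\log N+N^{-1}\log^2N$. With high probability, for all $0<\sigma\le\bar\sigma_N$ and $|\theta|\le r$,*
$$|N^{-1}\hat I-\mathcal I|\le C(|\theta|+\varepsilon_N),\qquad|\theta+\hat I^{-1}\hat S-\hat\theta|\le C(|\theta-\hat\theta|^2+\eta).$$
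*Consequently, with constant $\sigma$, $|\theta_0|\le r$ and $m\ge\log_2\log_2N$,*
$$\Lambda(\theta_m)\le C(N\sigma^2\log^2N+N^{-1}\log^4N).$$

*Proof*—See the appendix.

Summation by parts shows how this update relates to the earlier ones:
$$\hat S=\sum_{n=1}^NV_{n|n-1}^{-1}(\bar\theta_{n|n}-\bar\theta_{n-1|n-1})+\sum_{n=1}^N(V_{n|n}^{-1}-V_{n|n-1}^{-1})(\bar\theta_{n|n}-\theta).$$
The first sum is the IF1 score of Ionides et al. (2006). The second is the IS2 sum at lag zero, with each term weighted by the information gained from its observation. IF1 and IS2 thus use complementary parts of the score. Recovering a likelihood factor by dividing successive Gaussian approximations is familiar from expectation propagation (Minka 2001).

## 5 Examples

### 5.1 Toy example: a Gaussian mean

Let the $Y_n$ be independent $\mathcal N(\theta,1)$ variables, with $\Psi=1$. The scores are unbounded, but everything can be computed directly. As $\sigma\to0$,
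$$\sigma^{-2}(\bar\theta_{n|n'}-\theta)\to\sum_{k=1}^{n'}(n\wedge k+1)(Y_k-\theta).$$
At lag zero, the cooled estimator is therefore
$$\tilde\theta_0=\frac{\sum_k(k+1)(N-k+1)Y_k}{\sum_k(k+1)(N-k+1)}.$$
For $N=3$ this is $(3Y_1+3Y_2+2Y_3)/8$. Full smoothing gives $(6Y_1+8Y_2+9Y_3)/23$.

One might switch off the increments and keep only the initial perturbation, as in the limit used for Theorem 5 of Nguyen and Ionides (2017). The weights then become $N+1-\max(1,k-L)$. For a fixed lag their limiting shape is $1-t$, and the efficiency falls to 3/4.

By contrast, Algorithm 1 has $\hat S=\sum_k(Y_k-\theta)$ and $\hat I=N$ exactly. It returns the sample mean in one step for every $\sigma$. The centered filter means are an invertible triangular transformation of the centered data, so (8) gives the only nonrandom weights that reproduce the score.

### 5.2 Binary observations

For $d=1$, elementary integration in (7) gives
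$$\beta(0)=\omega^{-3}\Big(\frac23U+\frac{19}{36}T\Big),\qquad\beta(\infty)=\omega^{-3}\Big(\frac12U+\frac38T\Big).$$
Consider independent binary observations with success probability $p\ne1/2$, perturbed on the logit scale. Here $\omega^2=p(1-p)$, $U=0$ and $T=(2p-1)\omega^2$. The integrand in (7) has constant sign, so Corollary 1 applies. Passing from filtering to full smoothing multiplies the leading bias by 27/38.

## 6 Conclusion

The time average used by IS2 defines an estimator different from maximum likelihood. In parameter space, the cooled difference has the same order as the standard error. On the log likelihood scale, the limiting shortfall averages one tenth of a unit per parameter. This is easy to miss in a small benchmark but matters as the dimension grows. Our results suggest stopping the cooling at order $N^{-2/3}$, or using the weights (8).

The analysis is local in the parameter and assumes a correctly specified, strongly mixing model. It does not cover Monte Carlo error, and we report no simulations. For very small $\sigma$, the matrix $\hat I$ is a difference of large quantities, so the number of particles that Algorithm 1 requires deserves separate study.

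## Appendix: Proofs

Throughout, $N$ is large, $\nabla_j$ denotes differentiation in $\vartheta_j$, and the constant $\rho\in(0,1)$ may change from line to line.

### Two lemmas

The first lemma is a version, for parameter paths, of standard derivative bounds. The cumulant method is that of Bickel et al. (2002).

**Lemma 1**

*(a) For paths in $\mathcal U$, $1\le p\le4$ and $j_1\le\dots\le j_p\le k$,*
$$|\nabla_{j_1}\cdots\nabla_{j_p}\ell_k|\le C\rho^{k-j_1}.$$
*Also $E\{\nabla_j\ell_k(0)\,|\,Y_{1:k-1}\}=0$.*

*(b) Let $\xi_k$ be any of $s_k$, $s_ks_k^T$, $\ell_k''$ and $\ell_k'''$. Then $\xi_k$ is bounded and lies within $C\rho^l$ of $\xi_l$ evaluated at $Y_{k-l+1:k}$. There is a constant $\bar\xi$ with*
$$|E(\xi_k|Y_{1:i})-\bar\xi|\le C\rho^{k-i},\qquad 0\le i\le k.$$
*The four constants are $0$, $\mathcal I$, $-\mathcal I$ and a tensor $\mathcal T$. On an event $\mathcal E$ of probability at least $1-N^{-2}$, every interval $J\subset\{0,\dots,N\}$ satisfies*
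$$\Big|\sum_{k\in J}(\xi_k-\bar\xi)\Big|\le C(|J|\log N)^{1/2}.\tag{9}$$

*(c) Let $c_k=c_{k,N}$ be uniformly bounded deterministic matrices. If $\nu_N\to\infty$ and $\nu_N^{-1}\sum c_k\mathcal Ic_k^T\to\Sigma$, then $\nu_N^{-1/2}\sum c_ks_k\Rightarrow\mathcal N(0,\Sigma)$.*

*Proof*—Given the data and a parameter path, the latent process is Markov. Each of its forward and backward kernels dominates $\inf f/\sup f$ times a probability measure. Each therefore contracts total variation by the factor $1-\inf f/\sup f$ (Cappé et al. 2005, Sect. 4.3).

A derivative of $\check\ell_k$ at indices $j_1,\dots,j_p$ is a fixed finite sum of joint cumulants under this law. Their arguments are bounded functions of $(X_{j-1},X_j)$ at those indices. Contraction has three consequences:

- The cumulants decay geometrically in the largest gap between the indices.
- Removing $Y_k$ changes them by $O(\rho^{k-j_p})$.
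- Restarting the model at a time $i<j_1$ changes them by $O(\rho^{j_1-i})$.

The first two give the bound in (a). Differentiating $\int e^{\ell_k}dy_k=1$ gives the conditional mean in (a), and also $Es_ks_k^T=-E\ell_k''$.

Restarting at $i$ changes a derivative of $\ell_k$ by at most $C\min(\rho^{k-j_1},\rho^{j_1-i})$. Summing over the indices proves the approximation by $\xi_l$. Given $Y_{1:i}$, the law of $X_{k-l}$ is within $\rho^{k-l-i}$ of the stationary law. The stationary means of $\xi_l$ converge geometrically, so taking $l=\lfloor(k-i)/2\rfloor$ proves the conditional bound in (b). The Doob martingale of the sum in (9) then has bounded initial value and bounded increments over $J$. Azuma's inequality and a union bound give (9).

For (c), part (b) shows that $\nu_N^{-1}\sum c_k(s_ks_k^T-\mathcal I)c_k^T$ has second moment $O(1/\nu_N)$. A martingale array with uniformly vanishing increments, whose quadratic variation converges in probability to a constant, is asymptotically normal (Hall and Heyde 1980, Theorem 3.2). ∎

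On $\mathcal E$ we have $N^{-1}\nabla^2\ell(\theta)=-\mathcal I+O\{|\theta|+(\log N/N)^{1/2}\}$. Hence $\hat\theta$ is unique. With $\bar s=N^{-1}\sum s_k$,
$$\hat\theta=\mathcal I^{-1}\bar s+O(N^{-1}\log N),\qquad\Lambda(\theta)=\tfrac N2(\theta-\hat\theta)^T\{\mathcal I+O(|\theta|)+o(1)\}(\theta-\hat\theta).\tag{10}$$

Now fix $n$, and drop it from $G^n,a_n,b_n,\varepsilon_n$ and $\check\ell_n$. Note that $a\le4$ and $a\varepsilon\le C(\sigma\log N)^{1/2}\to0$. For sequences indexed by $0,\dots,n$, define
$$\|v\|=\max_j|v_j|+b\max_j|v_{j+1}-v_j|,\qquad[z]=\frac1b\max_{|J|\le b}\Big|\sum_{k\in J}z_k\Big|,$$
where $J$ ranges over intervals. Thus $[z]\le\max|z_k|$. Put $h=\nabla\check\ell(0)$ and $\Delta=-\nabla^2\check\ell(0)-\mathcal I$.

**Lemma 2** *We have*
$$|G_{jk}|\le C\sigma^2\min(j+1,k+1,b)e^{-c\sigma|j-k|},\qquad|G_{j+1,k}-G_{jk}|\le C\sigma^2e^{-c\sigma|j-k|},\tag{11}$$
$$\|Gz\|\le Ca[z],\qquad|(Gz)_0|\le C\sigma^2b[z].\tag{12}$$
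*On $\mathcal E$,*
$$[h-s]\le C/b,\qquad[s]+[h]\le C\varepsilon,\qquad[\Delta v]\le C\varepsilon\|v\|.\tag{13}$$

*Proof*—Work in one coordinate, and define $\kappa\asymp\sigma$ by $2\sinh(\kappa/2)=\sigma\omega$. We have $v^TQv=\sigma^{-2}\sum_{j=0}^n(v_j-v_{j-1})^2$ with $v_{-1}=0$. Solving the tridiagonal system gives
$$G_{jk}=\sigma^2\,\frac{\sinh\{\kappa(j+1)\}\cosh\{\kappa(n-k+\frac12)\}}{\sinh\kappa\,\cosh\{\kappa(n+\frac32)\}},\qquad j\le k.\tag{14}$$
This implies (11). Both $G_{jk}$ and $G_{j+1,k}-G_{jk}$ are monotone in $k$ on each of $\{k\le j\}$ and $\{k>j\}$. Splitting these sets into blocks of length at most $b$ and summing by parts gives (12).

For an interval with $|J|\le b$, Lemma 1(a) gives
$$\sum_Jh_j=\sum_Js_k+O(1),\qquad\sum_J(\Delta v)_j=-\sum_J(\ell_k''+\mathcal I)v_k+O(\|v\|).$$
Indeed, terms that cross an endpoint of $J$ are geometrically summable. Replacing $v_i$ by $v_k$ in the terms belonging to $\ell_k$ costs $O(\|v\|/b)$ for each $k$. Now (9) and summation by parts give (13). ∎

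### Proof of Theorem 1

We prove the bounds for a log-concave surrogate of the posterior, and then show that the two laws are exponentially close. Work on $\mathcal E$, and identify $\theta$ with the constant path.

*Step 1: the surrogate.* Let $R$ be $\check\ell$ minus its quadratic Taylor polynomial at zero. For small $\delta>0$, choose a smooth map $\chi$ from $\mathbb R^d$ into the ball of radius $2\delta$. Take it to be the identity on the ball of radius $\delta$, with $p$th derivatives $O(\delta^{1-p})$. Set $\tilde R(\vartheta)=R(\chi(\vartheta_0),\dots,\chi(\vartheta_n))$.

On paths bounded by $2\delta$, Lemma 1(a) gives $|\nabla_jR|\le C\delta^2$ and $|\nabla_i\nabla_jR|\le C\delta\rho^{|i-j|}$. By the chain rule, on all paths,
$$|\nabla_i\nabla_j\tilde R|\le C\delta\rho^{|i-j|},\tag{15}$$
with $C$ independent of $\delta$. The third and fourth derivatives of $\tilde R$ are at most $C_\delta\rho^{\max j-\min j}$, and its first two derivatives vanish at zero.

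Let $\tilde\ell$ be $\check\ell$ with $R$ replaced by $\tilde R$. Let $\pi_\theta$ be the law of the walk, and define the surrogate by $d\tilde P\propto e^{\tilde\ell}d\pi_\theta$. The Hessian of its negative log density is $G^{-1}+A$, where $A=\Delta-\nabla^2\tilde R$. By (12), (13) and (15),
$$\|GAv\|\le Ca(\varepsilon+\delta)\|v\|\le\tfrac12\|v\|$$
for a small fixed $\delta$. Since $GA$ is similar to the symmetric matrix $G^{1/2}AG^{1/2}$, the Hessian is at least $\frac12G^{-1}$.

Under a density whose negative logarithm has Hessian at least $H$, each centered linear functional $t^T(\Theta-E\Theta)$ is sub-Gaussian with variance proxy $t^TH^{-1}t$ (Bakry et al. 2014, Chap. 5). So each $\Theta_j$ is sub-Gaussian about its surrogate mean $\bar\vartheta_j$, with variance proxy $C\sigma^2b\le C\sigma$.

*Step 2: its moments.* Integration by parts gives
$$\bar\vartheta-\theta=G\{h-\mathcal I\theta-\Delta\bar\vartheta+\tilde E\nabla\tilde R(\Theta)\}.\tag{16}$$
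Taylor expansion gives
$$\tilde E\nabla_j\tilde R(\Theta)=\nabla_j\tilde R(\bar\vartheta)+O(\sigma^2b),\qquad|\nabla_j\tilde R(\bar\vartheta)|\le\min(C\delta\|\bar\vartheta\|,\,C_\delta\|\bar\vartheta\|^2).$$
Apply Lemma 2 to (16) using the first bound in the minimum, and absorb the term $Ca(\varepsilon+\delta)\|\bar\vartheta-\theta\|$ on the left. This yields
$$\|\bar\vartheta-\theta\|\le Ca(|\theta|+\varepsilon).\tag{17}$$
Now use the second bound in the minimum. Since $\sigma^2b\le4/b\le4\varepsilon^2$, we obtain
$$\|\bar\vartheta-\theta-G(s-\mathcal I\theta)\|\le Ca(|\theta|^2+\varepsilon^2).\tag{18}$$

Let $v_i=\widetilde{\operatorname{Cov}}(\Theta_i,\Theta_j)$, and let $e_j$ be the block column with the identity at position $j$. A second integration by parts gives
$$v=G(e_j+z),\qquad z=-\Delta v+\widetilde{\operatorname{Cov}}(\nabla\tilde R(\Theta),\Theta_j).$$
The $L^2$ norm of $\nabla_i\tilde R(\Theta)-\nabla_i\tilde R(\bar\vartheta)$ is at most $C\{\|\bar\vartheta\|(\sigma^2b)^{1/2}+\sigma^2b\}$. By Cauchy–Schwarz,
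$$[z]\le C\varepsilon\|v\|+C\sigma^2b(|\theta|+\varepsilon).$$
Since $\|Ge_j\|\le C\sigma^2b$ and $a\varepsilon\to0$, we get $\|v\|\le C\sigma^2b$. Hence $[z]\le C\sigma^2b(|\theta|+\varepsilon)$, and (12) gives
$$\|v-Ge_j\|\le Ca\sigma^2b(|\theta|+\varepsilon),\qquad|v_0-G_{0j}|\le C\sigma^2a(|\theta|+\varepsilon).\tag{19}$$

*Step 3: removing the cutoff.* Let $\mathcal A=\{\max|\vartheta_j|\le\delta\}$ and $\Phi=1+\max|\vartheta_j|^2$. The true posterior and the surrogate agree conditionally on $\mathcal A$. It therefore suffices to show that $\Phi1_{\mathcal A^c}$ has mean $O(e^{-c/\sigma})$ under each. Polynomial factors in $N\le\sigma^{-2}$ and $1/\sigma$ are harmless.

For the surrogate, (17) gives $|\bar\vartheta_j|\le\delta/2$ when $r$ is small, and Step 1 applies. For the true posterior we bound numerator and denominator separately, in the manner of Ghosal et al. (2000).

Put $B=\lceil1/\sigma\rceil$ and take $\delta'<\delta/4$. Call a path *slow* if $|\vartheta_0|\le\delta/2$ and $|\vartheta_j-\vartheta_k|\le\delta'$ whenever $|j-k|\le B$. A slow path in $\mathcal A^c$ first leaves the $\delta$-ball at a time $t>B$. On $J=\{t-B,\dots,t-1\}$ it stays within $\delta'$ of $\vartheta_{t-1}$, whose norm is in $[\delta/2,\delta]$. Lemma 1(a), (9) and Taylor expansion give, on $\mathcal E$,
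$$\sum_{k\in J}\{\ell_k(\vartheta)-\ell_k(0)\}\le B\{-c\delta^2+C\delta^3+C\delta'+o(1)\}.$$
Choose $\delta$, and then $\delta'$, so that this is at most $-c'B$ with $c'>0$.

For a fixed path, each factor $\exp\{\ell_k(\vartheta)-\ell_k(0)\}$ has conditional mean at most one given $Y_{1:k-1}$. Apply this to the factors outside $J$. It follows that $E\{1_{\mathcal E}e^{\check\ell(\vartheta)-\check\ell(0)}\}\le e^{-c'B}$ for slow paths in $\mathcal A^c$. For every other path, this expectation is at most one.

To obtain uniformity, use the grid $\sigma^{(p)}=\bar\sigma_N(1+1/N)^{-p}$, $p\ge0$. Let $\bar\pi_p$ be the measure of the walk with scale $\sigma^{(p)}$, with its initial density replaced by the supremum of that density over $|\theta|\le\delta/4$. Its total mass is $O\{(\sigma^{(p)})^{-d}\}$. Moreover, $\pi_\theta\le e^{2d}\bar\pi_p$ for these $\theta$ and all $\sigma\in(\sigma^{(p+1)},\sigma^{(p)}]$.

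By Gaussian tail bounds, the $\bar\pi_p$-integral of $\Phi$ over paths that are not slow at scale $\sigma^{(p)}$ is $O(e^{-c/\sigma^{(p)}})$. Apply Fubini's theorem, Markov's inequality and a union bound over $n$ and $p$. The union bound succeeds because $N\sum_pe^{-c/\sigma^{(p)}}\to0$. With high probability, for all $n$, $\sigma$ and $|\theta|\le\delta/4$,
$$\int_{\mathcal A^c}\Phi\,e^{\check\ell-\check\ell(0)}d\pi_\theta\le e^{-c_1/\sigma}.\tag{20}$$
The constant $c_1$ does not depend on $r$.

The denominator is at least $\tilde P(\mathcal A)\int e^{\tilde\ell-\check\ell(0)}d\pi_\theta$, and $\tilde\ell(\vartheta)-\check\ell(0)\ge h^T\vartheta-C\sum|\vartheta_j|^2$. Apply Jensen's inequality under $\mathcal N(\vartheta^\circ,G)$, where $\vartheta^\circ_j=\theta e^{-\sigma(j+1)}$. The terms that arise satisfy
$$\sum|\vartheta^\circ_j|^2+(\vartheta^\circ-\theta)^TQ(\vartheta^\circ-\theta)\le Cr^2/\sigma,\qquad|h^T\vartheta^\circ|\le Cr(b\log N)^{1/2},$$
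$$\operatorname{tr}G\le CN\sigma,\qquad\operatorname{tr}(QG-1)\le0,\qquad-\log\det(QG)\le CN\sigma.$$
For the last bound, each coordinate contributes the factor $\cosh\{\kappa(n+\frac32)\}/\cosh(\kappa/2)$ to $\det(QG)^{-1}$. Since $N\sigma^2\to0$, the denominator is at least $\exp[-\{Cr^2+o(1)\}/\sigma]$. For small $r$, comparison with (20) gives the required tail bound.

The true and surrogate means and covariances thus differ by $O(e^{-c/\sigma})$. So (18) and (19) prove (2) and (3).

Finally, $\theta$ enters the posterior only through the Gaussian density of $\Theta_0$. Therefore $\partial_\theta\bar\theta_{j|n}=\sigma^{-2}\operatorname{Cov}(\Theta_j,\Theta_0|Y_{1:n})$, where (20) justifies the differentiation for $r<\delta/4$. Since $Q\mathbf 1=\sigma^{-2}e_0$, we have
$$\sigma^{-2}G_{j0}=1-\sum_kG_{jk}\mathcal I.\tag{21}$$
The second bound in (19) now proves (4). ∎

### Proof of Theorem 2

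By (14) and (21), in each coordinate,
$$\bar w=\frac1N\sum_{n=1}^N\Big[1-\frac{\cosh\{\kappa(n'-n+\frac12)\}}{\cosh\{\kappa(n'+\frac32)\}}\Big].$$
The ratio lies between $e^{-\kappa(n+1)}$ and $1/\cosh\{\kappa(n+1)\}$. Together with (11), this gives
$$ca_N\le\bar w\le\min\{Ca_N,\,1-e^{-\kappa(N+1)}\}.$$
The quantities $a_n$, $a_n\varepsilon_n$ and $a_n\varepsilon_n^2$ are nondecreasing in $n$. Hence Theorem 1 gives
$$F(\theta)=\frac1N\sum_kw_k\mathcal I^{-1}s_k-\bar w\theta+O\{a_N(|\theta|^2+\varepsilon_N^2)\},\qquad\partial_\theta F=-\bar w+O\{a_N(r+\varepsilon_N)\}.$$
By Lemma 2, $|F(0)|\le Ca_N\varepsilon_N$. For small $r$, the map $\theta\mapsto\theta+\bar w^{-1}F(\theta)$ is thus a contraction of the ball. So $F$ has a unique zero $\tilde\theta_\sigma$, and $|\tilde\theta_\sigma|\le C\varepsilon_N$. Substitution proves (5).

By (3), $\Gamma=\Gamma_0+O(r+\varepsilon_N)$, where $\Gamma_0$ is obtained by replacing $V_{n|n'}$ with $G^{n'}_{nn}$. We have $G^{n'}_{nn}\le\min\{(n+1)\sigma^2,C\sigma\}$. It follows that $1\le\Gamma_0\le2+O(1/N)$, and that $\Gamma_0\le3/2$ once $N\sigma$ exceeds a constant. When $N\sigma$ is below that constant, $\bar w\le1-c$. In both cases $ca_N\le\Gamma_0\bar w\le2-c$. Therefore, for small $r$,
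$$M_\sigma(\theta)=\theta-A(\theta-\tilde\theta_\sigma),\qquad|1-A|\le1-ca_N,\quad|A|\le Ca_N,\tag{22}$$
with a matrix $A$ depending on $\theta$ and $\sigma$. Since $\tilde\theta_\sigma=o(1)$, the ball is invariant and (i) follows.

For (ii), fix $N$ and the data. Equation (16) can be written $\bar\vartheta-\theta=Q^{-1}\tilde E\nabla\tilde\ell(\Theta)$. Here $Q^{-1}_{jk}=\sigma^2(j\wedge k+1)$ and $\nabla\tilde\ell$ is Lipschitz. By Step 1 and (17), $\Theta\to\theta$ in mean square as $\sigma\to0$, uniformly on the ball. With Step 3, this shows that $\sigma^{-2}F$ converges uniformly. For small $\sigma$ we also have $|\sigma^{-2}F(\theta)|\ge cN^2|\theta-\tilde\theta_\sigma|$. Thus $\tilde\theta_\sigma$ is Cauchy as $\sigma\to0$.

Let $\alpha_m$ be the value of $a_N$ at $\sigma_m$. By (22),
$$|\theta_m-\tilde\theta_0|\le(1-c\alpha_m)|\theta_{m-1}-\tilde\theta_0|+C\alpha_m|\tilde\theta_{\sigma_m}-\tilde\theta_0|.$$
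Hence, for every $m_0$,
$$\limsup_m|\theta_m-\tilde\theta_0|\le2r\exp\Big(-c\sum_{m\ge m_0}\alpha_m\Big)+C\sup_{m\ge m_0}|\tilde\theta_{\sigma_m}-\tilde\theta_0|.$$
This proves the first cooling claim. Under geometric cooling the steps are summable, so the iterates converge. Take $m_0$ to be the first index at which $\sigma_m$ falls below an arbitrary fixed threshold. The sum then diverges as $\gamma\uparrow1$, which proves the second claim. ∎

### Proof of Theorem 3

In coordinate $i$, $N\kappa\to x=\lambda\omega_i$. Formula (14) and Riemann sums give
$$w_k/(N\sigma\omega_i)^2=W(k/N)+o(1)$$
uniformly in $k$. If $\sigma=0$, first let $\sigma\to0$ in this ratio and in (5).

Apply Lemma 1(c) to (5) and (10). The coordinates of $\sqrt N\tilde\theta_\sigma$ are asymptotically independent centered normals with variances $\omega_i^{-2}/e_i$. The same holds for $\sqrt N(\tilde\theta_\sigma-\hat\theta)$, with variances
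$$\omega_i^{-2}\int_0^1\Big(\frac W{\int W}-1\Big)^2=\omega_i^{-2}(e_i^{-1}-1).$$
The limit of $\Lambda$ follows from (10). The function $W$ is continuous, vanishes at zero and is positive on $(0,1)$. Cauchy–Schwarz therefore gives $e_i<1$.

At $x=0$ we have $2W(1-t)=1-t^2-\{(v-t)^+\}^2$. So
$$\int2W=\frac{2-v^3}3,\qquad\int4W^2=\frac{8-10v^3+4v^5}{15},$$
which proves (6). The lower bound 5/6 follows from the identity
$$(2-v^3)^2-(4-5v^3+2v^5)=v^3(1-v)(1+v-v^2).\qquad∎$$

### Proof of Theorem 4 and Corollary 1

Let $\varrho_n$ be the vector inside the norm in (2), at time $n$, horizon $n'$ and $\theta=\tilde\theta_\sigma$. Since $F(\tilde\theta_\sigma)=0$, (10) gives
$$\tilde\theta_\sigma-\hat\theta=\frac1N\sum_k(\bar w^{-1}w_k-1)\mathcal I^{-1}s_k+\frac{\bar w^{-1}}N\sum_n\varrho_n+O(N^{-1}\log N).\tag{23}$$
The last term is $o(N^{-1}\sigma^{-1/2})$.

*The linear term.* In one coordinate, define for all integers $j,k\le n$
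$$\bar G^n_{jk}=\frac{\sigma^2}{2\sinh\kappa}\{e^{-\kappa|j-k|}+e^{-\kappa(2n+1-j-k)}\},$$
and put $\bar G^n_{jk}=0$ for $k>n$. From (14),
$$|G^n_{jk}-\bar G^n_{jk}|\le C\sigma e^{-\kappa(j+k)},\qquad0\le j,k\le n.\tag{24}$$
The entry $\bar G^{n+L}_{nk}$ depends only on $n-k$. It sums to $\omega^{-2}$ over $k\in\mathbb Z$, and hence also over $n\in\mathbb Z$.

Restricting the latter sum to $1\le n\le N$ costs $O(e^{-\kappa k}+e^{-\kappa(N-k)})$. Replacing the horizon $n+L$ by $n'$ changes each remaining term by at most $C\sigma e^{-\kappa(2N-n-k)}$. With (24), this gives
$$|w_k-1|\le C(e^{-\kappa k}+e^{-\kappa(N-k)}),\qquad\bar w=1+O\{(N\sigma)^{-1}\}.$$
On the other hand, (11) gives $w_k\le C\sigma(k+1)$, so $w_k\le1/2$ for $k\le c/\sigma$. Therefore
$$\Sigma_N=\sigma\sum_{k=1}^N(\bar w^{-1}w_k-1)^2\mathcal I^{-1}$$
has diagonal entries in $[c,C]$. By Lemma 1(c) with $\nu_N=1/\sigma$, the first term of (23) has the stated form.

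*The nonlinear term.* By (2), $\varrho_n=O(\sigma\log N)$ uniformly in $n$. If $\sigma\le N^{-3/4}$, both this and $\sigma\beta(q)$ are $o(N^{-1}\sigma^{-1/2})$, and we are done. Passing to subsequences, assume $\sigma>N^{-3/4}$.

Put $N_0=\sigma^{-1}\log^2N$. Times within $N_0$ of an end of the series contribute $O(N^{-1}\log^3N)=o(\sigma)$ to (23), so we discard them. For each remaining $n$, work at horizon $n'$. There $b=\lceil1/\sigma\rceil$, $\varepsilon^2\sim\sigma\log N$, and $\sigma(n'-n)\to q$ uniformly in $n$.

By (23), $\theta=\tilde\theta_\sigma=O_p(N^{-1/2}+\sigma\log N)$. Hence $\varepsilon|\theta|+\varepsilon^3=o_p(\sigma)$. Set $\zeta=Gs$. Then $\|\zeta\|\le C\varepsilon$, and (18) gives $\|\bar\vartheta-\zeta\|\le C(|\theta|+\varepsilon^2)$. Up to an exponentially small error, (16) gives
$$\varrho_n=\{G(h-s)\}_n-(G\Delta\bar\vartheta)_n+(G\tilde E\nabla\tilde R)_n.$$

The first term equals $\sum_k\sum_{j\le k}(G_{nj}-G_{nk})\nabla_j\ell_k(0)$. This is a sum of martingale differences bounded by $C\sigma^2e^{-c\sigma|n-k|}$. Its $L^2$ norm is $O(\sigma^{3/2})$.

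In the second term, replace $\bar\vartheta$ by $\zeta$, at cost $O(\varepsilon|\theta|+\varepsilon^3)$. Then, in the contribution of $\ell_k$, move the time indices of $G_{n\cdot}$ and $\zeta$ to $k$. By Lemma 1(a) and (11), this costs $O(\sigma\varepsilon)$. What remains is $\sum_kG_{nk}(\ell_k''+\mathcal I)\zeta_k$.

In the third term, expand $\nabla\tilde R$ to second order at zero, with expected remainder $O(\varepsilon^3)$. By (18) and (19),
$$\tilde E\Theta_i\Theta_j^T=\zeta_i\zeta_j^T+G_{ij}+O(\varepsilon|\theta|+\varepsilon^3).$$
Move the indices to $k$ as before. Then replace $\ell_k'''$ by $\mathcal T$, using (9), (12) and summation by parts. These two steps cost $O(\varepsilon^3)$.

The average of $\varrho_n$ therefore differs by $o_p(\sigma)$ from the average of
$$\Xi_n=\sum_kG_{nk}\big\{(\ell_k''+\mathcal I)\zeta_k+\tfrac12\mathcal T[\zeta_k\zeta_k^T+G_{kk}]\big\},$$
where $\mathcal T[A]_i=\sum_{p,l}\mathcal T_{ipl}A_{pl}$.

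We compute the mean of $\Xi_n$. By Lemma 1, $E\{(\ell_k''+\mathcal I)_{ip}(s_j)_p\}$ vanishes for $j>k$ and is $O(\rho^{k-j})$ otherwise. It converges as $k\to\infty$ with $k-j$ fixed. So $U_{ip}$ exists, and as $k\to\infty$,
$$E\{(\ell_k''+\mathcal I)\zeta_k\}_i=\sum_pU_{ip}(G_{kk})_{pp}+o(\sigma),\qquad E\zeta_k\zeta_k^T=\sum_jG_{kj}\mathcal IG_{kj}+O(\sigma^2).$$
By (24), in coordinate $i$, the entry $\sigma^{-1}G_{jk}$ converges to $K_i(t,t')$ when $\sigma(j-n)\to t$ and $\sigma(k-n)\to t'$. The bound (11) provides domination. Riemann sums give $E\Xi_n=\sigma\beta(q)+o(\sigma)$, uniformly over the retained $n$.

It remains to bound the fluctuations. The variable $\Xi_n$ is always bounded and is $O(\varepsilon^2)$ on $\mathcal E$, so $E|\Xi_n|^2\le C\varepsilon^4$. By (11) and Lemma 1(b), it is within $O(N^{-2})$ of a function of the observations at distance at most $N_0$ from $n$. Uniform ergodicity makes covariances at separations above $3N_0$ of order $O(N^{-2})$. The variance of the average is thus
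$$O(\varepsilon^4N_0/N+N^{-2})=o(\sigma^2).$$
This proves Theorem 4.

For the corollary, every subsequence has a further subsequence covered by Theorem 3 or Theorem 4. In the first case, $\Lambda$ has an almost surely positive limit in law and the denominator has a positive limit. In the second case, pass to a further subsequence on which
$$\frac{\sqrt N(\tilde\theta_\sigma-\hat\theta)}{\{N\sigma^2+(N\sigma)^{-1}\}^{1/2}}\Rightarrow\beta(q)\cos\phi+\Sigma^{1/2}\mathcal Z\sin\phi,$$
for some angle $\phi$, a nonsingular $\Sigma$ and a standard normal vector $\mathcal Z$. This limit is almost surely nonzero, so (10) gives the claimed order. Minimizing $N\sigma^2+(1+N\sigma)^{-1}$ completes the proof. ∎

### Proof of Theorem 5

Put $P_n=G^n_{nn}$ and $z_n=\sum_kG^n_{nk}(s_k-\mathcal I\theta)$. Gaussian elimination gives the Kalman recursions
$$P_n^{-1}=(P_{n-1}+\sigma^2)^{-1}+\mathcal I,\qquad P_n^{-1}z_n=(P_{n-1}+\sigma^2)^{-1}z_{n-1}+s_n-\mathcal I\theta,$$
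with $P_0=(\sigma^{-2}+\mathcal I)^{-1}$ and $z_0=-P_0\mathcal I\theta$. Let $\bar D_n$ be (8) with $P_n$ in place of $V_{n|n}$. The recursions telescope to
$$\sum_{n=1}^N\bar D_n-(2\sigma^2)^{-1}=N\mathcal I+O(1),\qquad\sum_{n=1}^N\bar D_nz_n=N(\bar s-\mathcal I\theta)+O(|\theta|).\tag{25}$$

By (14), $P_n\asymp\sigma^2b_n$. By (3), for small $r$ the same holds for every matrix on the segment from $P_n$ to $V_{n|n}$. For $n<N$, the weight is the value of the map $V\mapsto\sigma^2V^{-1}(V+\sigma^2)^{-1}$. On that segment this map has size $O(1/a_n)$ and Lipschitz constant $O\{1/(a_n\sigma^2b_n)\}$.

Lemma 2 gives $|z_n|\le Ca_n(|\theta|+\varepsilon_n)$. So (2) and (3) yield, for $n<N$,
$$|D_n-\bar D_n|\le C(|\theta|+\varepsilon_n),\qquad|D_n(\bar\theta_{n|n}-\theta)-\bar D_nz_n|\le C(|\theta|^2+\varepsilon_n^2).$$
For $n=N$ the map is $V\mapsto V^{-1}$, and the same bounds hold with an extra factor $b_N$. Since $1/b_n\le\sigma+1/(n+1)$,
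$$\sum_{n<N}\varepsilon_n+b_N\varepsilon_N\le CN\varepsilon_N,\qquad\sum_{n<N}\varepsilon_n^2+b_N\varepsilon_N^2\le CN\eta.$$
Combining these bounds with (25),
$$N^{-1}\hat I=\mathcal I+O(|\theta|+\varepsilon_N),\qquad N^{-1}\hat S=\bar s-\mathcal I\theta+O(|\theta|^2+\eta).$$
As $|\bar s|\le C\varepsilon_N$ and $\varepsilon_N^2\le\eta$, it follows that
$$\theta+\hat I^{-1}\hat S=\mathcal I^{-1}\bar s+O(|\theta|^2+\eta).$$
Now (10) gives the quadratic bound, because $|\hat\theta|^2\le C\eta$.

For small $r$ the ball is invariant, and induction gives $|\theta_m-\hat\theta|\le C\max(2^{-2^m},\eta)$. If $m\ge\log_2\log_2N$, the right side is $O(\eta)$. Then (10) gives $\Lambda(\theta_m)\le CN\eta^2$. ∎

## References

Bakry D, Gentil I, Ledoux M. *Analysis and Geometry of Markov Diffusion Operators*. Springer; 2014.

Bickel PJ, Ritov Y, Rydén T. Hidden Markov model likelihoods and their derivatives behave like i.i.d. ones. *Ann. Inst. H. Poincaré Probab. Stat.* 2002; 38:825–846.

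Cappé O, Moulines E, Rydén T. *Inference in Hidden Markov Models*. Springer; 2005.

Chen Y, Gerber M, Andrieu C, Douc R. Self-organizing state-space models with artificial dynamics. 2024. arXiv:2409.08928.

Dieuleveut A, Durmus A, Bach F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Stat.* 2020; 48:1348–1382.

Doucet A, Jacob PE, Rubenthaler S. Derivative-free estimation of the score vector and observed information matrix with application to state-space models. 2013. arXiv:1304.5768.

Ghosal S, Ghosh JK, van der Vaart AW. Convergence rates of posterior distributions. *Ann. Stat.* 2000; 28:500–531.

Hall P, Heyde CC. *Martingale Limit Theory and Its Application*. Academic Press; 1980.

Ionides EL, Bhadra A, Atchadé Y, King A. Iterated filtering. *Ann. Stat.* 2011; 39:1776–1802.

Ionides EL, Bretó C, King AA. Inference for nonlinear dynamical systems. *Proc. Natl. Acad. Sci. USA.* 2006; 103:18438–18443.

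Ionides EL, Nguyen D, Atchadé Y, Stoev S, King AA. Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proc. Natl. Acad. Sci. USA.* 2015; 112:719–724.

Lindström E, Ionides EL, Frydendall J, Madsen H. Efficient iterated filtering. *16th IFAC Symposium on System Identification.* 2012; 1785–1790.

Minka TP. Expectation propagation for approximate Bayesian inference. *Proc. 17th Conference on Uncertainty in Artificial Intelligence.* 2001; 362–369.

Müller UK, Petalas P-E. Efficient estimation of the parameter path in unstable time series models. *Rev. Econ. Stud.* 2010; 77:1508–1539.

Nguyen D. Accelerate iterated filtering. 2018. arXiv:1802.08613.

Nguyen D, Ionides EL. A second-order iterated smoothing algorithm. *Stat. Comput.* 2017; 27:1677–1692.
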